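# The Sharp Dimension-Free Convergence Exponent of Gauss-Seidel Operator Splitting with One Nonsmooth Term

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gauss-Seidel operator splitting (GSOS) algorithm takes proximal steps in a metric that is triangular rather than symmetric. We determine the cost of this asymmetry when there is one nonsmooth term and bounds are dimension-free and stated in the initial distance to a minimizer. Let the metric have sector angle $\varphi\in(0,\pi/2)$. Under the usual stepsize condition, the unrelaxed algorithm has worst-case objective gap $k^{-\beta(\varphi)+o(1)}$ and best squared residual $k^{-1-\beta(\varphi)+o(1)}$. No prescribed over-relaxation with factors in $[1,2]$ improves these exponents. We identify $\beta(\varphi)$ exactly, though not in closed form, as the value of a scalar extremal problem, and show that
$$\cos\varphi<\beta(\varphi)\le\big(1+\tfrac2\pi\tan^2\varphi\big)^{-1/2}<1 .$$
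Thus the $O(1/k)$ residual bound stated for GSOS can be improved for each fixed metric in this setting, but no larger exponent holds for all metrics.

## 1. Introduction

We study the convex composite problem
$$\min_{x\in\mathcal X}\;F(x)=f(x)+g(x),\tag{1}$$
where $\mathcal X$ is a real Hilbert space, $f$ is convex with Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and a minimizer $x^*$ exists. Many methods for (1) pass from $x$ to the solution $y$ of
$$H(x-y)\in\nabla f(x)+\partial g(y).\tag{2}$$
A symmetric $H$ gives the proximal gradient method. Its objective gap is $O(R^2/k)$, where $R$ is the initial distance to $x^*$ (Güler, 1991; Beck & Teboulle, 2009). A lower triangular $H$ gives the matrix splitting methods (Luo & Tseng, 1991; Yuan et al., 2016), which include Gauss-Seidel sweeps. Shen, Liu, Yuan and Ma (2017) extended this idea to $n$ nonsmooth terms in GSOS. They state that its iterates are Fejér monotone and that its best squared residual is $O(1/k)$. For $n=1$ their step is (2).

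Earlier analyses leave open how asymmetry affects the rate in terms of $R$. Warped resolvent methods restore Fejér monotonicity by adding a correction step (Bùi & Combettes, 2020). The general $O(1/k)$ bounds for cyclic block descent use the radius of the initial level set (Beck & Tetruashvili, 2013; Sun & Hong, 2015). Kamri et al. (2025) compute initial-distance bounds for cyclic descent numerically. The lower bound of Sun & Ye (2021) concerns the dimension dependence of a linear rate on quadratics.

We find the sharp exponent for (2) at every sector angle. The upper bound combines convexity inequalities between iteration $k$ and iterations near $\tau k$, for fixed ratios $\tau>1$. A Fourier transform in $\log k$ reduces their effect to a sector condition on one scalar function. When no choice of ratios and weights meets this condition, separation produces a measure, and we turn that measure into a convex function on which the algorithm is slow. The two bounds therefore meet. The resulting exponent is always larger than $\cos\varphi$, the value obtained without the long-range inequalities.

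The closest methodological work is the theory of Zames & Falb (1968) multipliers, which Lessard et al. (2016) applied to linear rates in optimization. Deriving a counterexample from the absence of a multiplier follows the idea of the lossless S-procedure (Megretski & Treil, 1993). Building a function from a prescribed trajectory is the idea behind exact performance estimation (Taylor et al., 2017). Here we place the multipliers in logarithmic time and prove that they give the exact sublinear exponent of the discrete algorithm.

Section 2 sets up the extremal problem. Section 3 states the rates, Section 4 gives explicit examples, and Section 5 concludes. The proofs are in the supplementary material after the references.

## 2. Preliminaries and Notations

Let $H$ be bounded and linear, with $M=(H+H^*)/2$ coercive. We equip $\mathcal X$ with the inner product $(\cdot,\cdot)$ induced by $M$. The norm $|\cdot|$, gradients and Lipschitz constants refer to this inner product. The operator in (2) then becomes $H=I+K$ with $K$ skew-adjoint. Since $H+\partial g$ is maximal and strongly monotone, (2) has a unique solution.

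**Definition 1** *The angle of $H$ is $\arctan\|K\|$.*

The angle is zero exactly when $H$ is symmetric. Fix $\varphi\in(0,\pi/2)$ and put
$$\kappa=\tan\varphi,\qquad c=\cos\varphi,\qquad B=e^{\mathrm i\varphi}.$$
For a trial exponent $\beta\in(0,1)$, write $a=(1-\beta)/2$, $b=(1+\beta)/2$ and $s=a+\mathrm i\omega$ with $\omega\in\mathbb R$.

**Definition 2** *A multiplier for $\beta$ is a function*
$$\Psi(s)=s+\beta+\sum_{j=1}^J\nu_j\big(\tau_j^{-\beta}-\tau_j^{\,s}\big),\qquad J\ge0,\ \ \nu_j\ge0,\ \ \tau_j>1,$$
*such that*
$$\operatorname{Re}\frac{\Psi(s)}s>\kappa\,\Big|\operatorname{Im}\frac{\Psi(s)}s\Big|\quad\text{for all }\omega\in\mathbb R.\tag{3}$$
*We define $\beta(\varphi)$ as the supremum of the $\beta\in(0,1)$ that have a multiplier.*

By conjugate symmetry, (3) is equivalent to $\operatorname{Re}(B\Psi(s)/s)>0$ for all $\omega$.

**Remark 1** Since
$$c^{-1}\operatorname{Re}\big[B\bar s(s+\beta)\big]=ab+\omega^2+\kappa\beta\omega,\tag{4}$$
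the function $s+\beta$ is a multiplier exactly when $\beta<\cos\varphi$.

**Definition 3** *A witness for $\beta$ is a probability measure $\mu(d\omega)$ on $\mathbb R$ such that*
$$-\operatorname{Re}\int\frac{B}{s}\,d\mu\ \ge\ \frac c\beta,\tag{5}$$
$$\operatorname{Re}\int B\,\frac{\tau^s-1}{s}\,d\mu\ \ge\ \frac c\beta\big(1-\tau^{-\beta}\big)\quad\text{for all }\tau\ge1.\tag{6}$$

**Lemma 1** *Every $\beta\in(0,1)$ has a multiplier or a witness.*

A witness yields a polygon that moves away from a minimizer while the objective decreases slowly. On a complex Hilbert space we take $\langle\cdot,\cdot\rangle$ linear in its second argument and put $(\cdot,\cdot)=\operatorname{Re}\langle\cdot,\cdot\rangle$.

**Lemma 2** *Suppose that $\beta$ has a witness and $\gamma>\beta$. There are numbers $\lambda>1>m>0$ and $\delta>0$ with*
$$\frac{\log(1/m)}{\log(\lambda^2/m)}<\gamma,$$
*and unit vectors $(u_j)_{j\in\mathbb Z}$ in a complex Hilbert space with $\langle u_j,u_l\rangle$ depending only on $l-j$, for which the following holds. Put $\rho=m/\lambda$ and*
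$$p_j=\rho^ju_j,\quad X_j=-\sum_{i<j}\lambda^iBu_i,\quad \Gamma_j=\frac{c\,m^j}{1-m},\quad A_j(x)=\Gamma_j+(p_j,x-X_j).$$
*Then*

1. *$A_j(X_l)=\Gamma_l$ for $l\in\{j,j+1\}$;*
2. *$A_j(X_l)\le\Gamma_l-\delta m^{\min(j,l)}$ for all other $l$;*
3. *$A_j(0)\le-\delta m^j$.*

## 3. The Convergence Exponent

For one nonsmooth term, GSOS takes the following form.

> **Algorithm 1** GSOS with $n=1$
>
> **Parameters:** a metric $H$, a point $x_0$, and relaxation parameters $\theta_k$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> &emsp;solve $H(x_k-y_k)\in\nabla f(x_k)+\partial g(y_k)$;
>
> &emsp;set $x_{k+1}=x_k+(1+\theta_k)(y_k-x_k)$.
>
> **end for**

With $R=|x_0-x^*|$, we consider three bounds for $k\ge1$:
$$F(x_k)-F(x^*)\le\frac{CR^2}{k^{\gamma}},\qquad \min_{i\le k}|x_i-y_i|^2\le\frac{CR^2}{k^{1+\gamma}},\qquad |x_k-x^*|^2\le CR^2k^{1-\gamma}.\tag{7}$$
We call a run **$\gamma$-slow** if $R>0$ and, for some $C>0$, all three inequalities hold in reverse for every $k\ge1$. Throughout, fix $L\in(0,2)$.

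**Proposition 1** *Suppose that $\beta$ has a multiplier. If $H$ has angle at most $\varphi$, $\nabla f$ is $L$-Lipschitz and $\theta_k=0$, then (7) holds with $\gamma=\beta$. The constant depends only on $\varphi$, $L$ and the multiplier.*

For a real $d\times d$ matrix $H_0$, let $H_0^\infty$ be the operator on $\ell^2(\mathbb R^d)$ that applies $H_0$ to each copy of $\mathbb R^d$. It has the same angle as $H_0$, and it is lower triangular if $H_0$ is.

**Proposition 2** *Suppose that $\beta$ has a witness, $\gamma>\beta$, and $H_0$ has angle $\varphi$. Algorithm 1 with metric $H_0^\infty$ has a $\gamma$-slow run in each of the following settings:*

*(a) $f=0$, $g$ is Lipschitz, and $\theta_k\in[0,1]$ is any prescribed sequence;*

*(b) $g=0$, $\nabla f$ is $L$-Lipschitz, and $\theta_k=0$.*

*The first $k$ iterations can be reproduced, with the same constants, on $O(\log k)$ copies of $\mathbb R^d$.*

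**Theorem 1** *We have $0<\beta(\varphi)<1$, and $\beta(\varphi)$ is also the infimum of the $\beta$ that have a witness. Moreover:*

*(i) For every $\gamma<\beta(\varphi)$, the bounds (7) hold with $C=C(\gamma,\varphi,L)$ whenever $H$ has angle at most $\varphi$, $\nabla f$ is $L$-Lipschitz and $\theta_k=0$.*

*(ii) For every $\gamma>\beta(\varphi)$ and every matrix $H_0$ of angle $\varphi$, the conclusions of Proposition 2 hold.*

**Theorem 2** *For all $\varphi\in(0,\pi/2)$,*
$$\cos\varphi<\big(1+0.98\tan^2\varphi\big)^{-1/2}\le\beta(\varphi)\le\big(1+\tfrac2\pi\tan^2\varphi\big)^{-1/2}.\tag{8}$$
*For all sufficiently small $\varphi$,*
$$0.318\,\varphi^2\le1-\beta(\varphi)\le0.373\,\varphi^2.\tag{9}$$

For comparison, $1-\cos\varphi\sim0.5\,\varphi^2$.

**Remark 2** These results bear on Shen et al. (2017) as follows. None of their results is used in our proofs.

1. In the setting of Theorem 1(i), the residual exponent in their Theorem 2 improves from $1$ to any number below $1+\beta(\varphi)$, and to none above it. Since $\beta(\varphi)\to0$ as $\varphi\to\pi/2$, no dimension-free exponent above $1$ holds for all triangular metrics.
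2. For $f=0$, their adaptive parameter (14d) equals a constant $\bar\sigma\in(0,1)$. Proposition 2(a) therefore covers it.
3. Their Theorem 1(i) asserts that $|x_k-x^*|$ is nonincreasing. This is false for nonsymmetric metrics in general: by Proposition 2, the distance can grow by an arbitrarily large factor on finite-dimensional problems.
4. The lower bounds extend to every $n$. Take $g_i=g/n$, the block diagonal metric with blocks $H/n$, and equal starting blocks. Every block then follows Algorithm 1. We claim the upper bounds only for $n=1$.

**Remark 3** Theorem 1(i) covers proximal Gauss-Seidel and SOR sweeps on a convex quadratic plus a separable term, when the Hessian has positive diagonal and the SOR parameter lies in $(0,2)$. Our slow examples are not of this quadratic-plus-separable form.

## 4. Examples

### 4.1. A Half-Gaussian Witness

**Proposition 3** *Let $\beta=(1+2\kappa^2/\pi)^{-1/2}$ and $\psi=\beta\kappa/(2\sqrt\pi)$. The probability measure on $\omega<0$ with density proportional to $|s|^2e^{-\omega^2/(4\psi^2)}$ is a witness for $\beta$.*

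### 4.2. A Multiplier with One Ratio

**Proposition 4** *Let $\beta=(1+0.98\kappa^2)^{-1/2}$, $\omega_0=\sqrt{ab}$ and $T=\big(\pi+\varphi+\arctan(\omega_0/a)\big)/\omega_0$. Then $J=1$, $\tau_1=e^T$ and $\nu_1=0.03\,c\,\omega_0e^{-aT}$ define a multiplier for $\beta$.*

### 4.3. Two Triangular Blocks

Consider
$$H_0=\begin{pmatrix}\alpha&0\\1&\alpha\end{pmatrix},\qquad\alpha>\tfrac12,$$
which has the triangular pattern of equation (18) in Shen et al. (2017). Here $\kappa^2=1/(4\alpha^2-1)$, so these matrices realize every angle. For $\alpha=1$, (8) gives $0.868<\beta(\varphi)<0.909$. Hence gradient descent preconditioned by this forward substitution has no dimension-free $O(R^2/k)$ bound on smooth convex functions, however small the fixed stepsize is.

## 5. Conclusions

With one nonsmooth term, the dimension-free convergence exponent of unrelaxed GSOS depends on the metric only through its angle. It is the common threshold of two scalar problems, one supplying convergence proofs and the other slow examples. We have not found a closed form for $\beta(\varphi)$, and we have not decided whether (7) holds at $\gamma=\beta(\varphi)$.

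## Supplementary Material

### A. Proof of Lemma 1

Let $\Psi$ range over all functions of the form in Definition 2, without requiring (3). The functions $\omega\mapsto\operatorname{Re}(B\Psi(s)/s)$ form a convex subset of $C([-\infty,\infty])$, and each equals $c$ at $\pm\infty$.

If there is no multiplier, this set misses the open cone of strictly positive functions. The Hahn-Banach and Riesz theorems then give a probability measure $\mu_0$ on $[-\infty,\infty]$ against which all these functions have nonpositive integral.

Taking $J=0$ gives $c+\beta\operatorname{Re}\int_{\mathbb R}(B/s)\,d\mu_0\le0$. Thus $\mu_0(\mathbb R)>0$, and its normalized restriction $\mu$ satisfies
$$G:=-\operatorname{Re}\int(B/s)\,d\mu\ge c/\beta .$$
Taking $J=1$ and $\nu_1\to\infty$ gives $\operatorname{Re}\int B(\tau^{-\beta}-\tau^s)s^{-1}d\mu\le0$. So the left side of (6) is at least $G(1-\tau^{-\beta})$. ∎

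### B. Proof of Lemma 2

Choose $\beta'\in(\beta,\gamma)$. For small $h>0$, put
$$\lambda=\frac1{1-ha},\qquad m=\frac1{1+h\beta'},\qquad m_0=\frac1{1+h\beta}>m,\qquad z=\frac1{1-hs}.$$
As $h\to0$, the ratio $\log(1/m)/\log(\lambda^2/m)$ tends to $\beta'/(\beta'+1-\beta)<\gamma$.

For $|w|\le1$, the sequence equal to $w^k$ for $k\ge0$ and $\bar w^{-k}$ for $k<0$ is positive definite. Indeed, it consists of the Fourier coefficients of a Poisson kernel or a point mass. Since $|z|\le\lambda$, there are therefore unit vectors with
$$\langle u_j,u_{j+k}\rangle=\int(z/\lambda)^k\,d\mu\qquad(k\ge0).$$
Put $P_i=(u_0,Bu_i)$. Then $P_0=c$ and
$$P_i+P_{-i}=2c\,(u_0,u_i)\le2c.\tag{10}$$
We have $A_j(X_l)=m^jA_0(X_{l-j})$ and $A_j(0)=m^jA_0(0)$, so it suffices to treat $j=0$. Part 1 follows from $P_0=c$.

**Later vertices.** Let $T_k$ have the Gamma distribution with shape $k$ and scale $h$. Then $\mathbb Ee^{sT_k}=z^k$ and $\mathbb Ee^{-\beta T_k}=m_0^k$. Average (6) over $\tau=e^{T_k}$, which is legitimate because $ha<1$. Since $\sum_{i=1}^kz^i=(z^k-1)/(hs)$, we obtain
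$$\sum_{i=1}^k\lambda^iP_i\ \ge\ \frac{c\,(1-m_0^k)}{h\beta}=c\sum_{i=1}^km_0^i.\tag{11}$$
For $l\ge2$ this gives
$$\Gamma_l-A_0(X_l)=\sum_{i=1}^{l-1}(\lambda^iP_i-cm^i)\ge c(m_0-m).$$

**Earlier vertices.** For $k\ge1$, (10) gives
$$\Gamma_{-k}-A_0(X_{-k})=\sum_{i=1}^k(cm^{-i}-\lambda^{-i}P_{-i})\ge c\sum_{i=1}^km^{-i}(1-\rho^i)^2+\sum_{i=1}^k\lambda^{-2i}(\lambda^iP_i-cm^i).$$
The last sum is nonnegative by (11) and Abel summation. The right side is therefore at least $c(1-\rho)^2m^{-k}$. This proves part 2.

**The origin.** Summing a geometric series and using $2a-\bar s=s$, we find
$$h\,(u_0,X_0)=-h\operatorname{Re}\int B\sum_{i\ge1}\Big(\frac{\bar z}{\lambda^2}\Big)^id\mu=-\lambda^{-2}\operatorname{Re}\int\frac{B}{s-ha^2}\,d\mu .$$
By (5), the limit as $h\to0$ is at least $c/\beta$. Meanwhile $h\Gamma_0\to c/\beta'<c/\beta$. Hence $A_0(0)=\Gamma_0-(u_0,X_0)<0$ for small $h$, which proves part 3. ∎

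### C. Proof of Proposition 1

Assume $x^*=0$ and $F(0)=0$. Below, $C$ depends only on $\varphi$, $L$ and $\Psi$.

**Step 1: basic estimates.** Put $d_k=x_k-x_{k+1}$ and
$$D_k=f(x_{k+1})-f(x_k)+(\nabla f(x_k),d_k)\in\big[0,\tfrac L2|d_k|^2\big].$$
Convexity and (2) give, for all $w$,
$$F(w)\ge F(x_{k+1})+(Hd_k,w-x_{k+1})-D_k.\tag{12}$$
Taking $w=x_k$ yields
$$F(x_k)-F(x_{k+1})\ge|d_k|^2-D_k\ge(1-\tfrac L2)|d_k|^2.\tag{13}$$
Taking $k=0$ and $w=0$ yields $F(x_1)+(1-\frac L2)|d_0|^2\le(Hd_0,x_0)\le|d_0|R/c$. Consequently
$$F(x_1)+\sum_{k\ge0}|d_k|^2\le CR^2.\tag{14}$$
Let $v_k=\nabla f(x_k)-\nabla f(0)$. Smoothness and $-\nabla f(0)\in\partial g(0)$ give
$$|v_k|^2\le2LF(x_k)\le CR^2\qquad(k\ge1).\tag{15}$$

**Step 2: weighted inequalities.** Fix $N\ge2$. Let $x(t)$ be piecewise linear, with $x(0)=0$, $x(k)=x_k$ for $1\le k\le N$, and $x(t)=x_N$ for $t\ge N$. For $t>1$ put $e(t)=F(x(\lceil t\rceil))-F(x_N)\ge0$. Define
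$$E=\int_0^\infty t^\beta|x'|^2dt,\qquad S=\int_1^\infty t^{\beta-1}e(t)\,dt .$$
Summation by parts gives
$$\sum_{k=1}^{N-1}k^\beta\big(F(x_k)-F(x_{k+1})\big)=F(x_1)-F(x_N)+\beta S.$$
Since $0\le t^\beta-k^\beta\le1$ on $[k,k+1]$, (13) and (14) imply
$$E\le\beta S+\sum_{k=1}^{N-1}k^\beta D_k+CR^2.\tag{16}$$

For $t\in(k,k+1)$ with $1\le k<N$, apply (12) with $w=0$ and with $w=x(\lceil\tau_jt\rceil)$. Integrate against $t^{\beta-1}$, and use $\int_1^\infty t^{\beta-1}e(\tau_jt)\,dt\le\tau_j^{-\beta}S$. This gives
$$S\le-\int_0^\infty t^{\beta-1}(Hx',x)\,dt+CR^2,\tag{17}$$
$$(1-\tau_j^{-\beta})S\le-\int_0^\infty t^{\beta-1}\big(Hx'(t),x(t)-x(\tau_jt)\big)dt+CR^2.\tag{18}$$
Three errors were absorbed into $CR^2$ using (14). They come from the terms $D_k$, from the bound $|x(\lceil t\rceil)-x(t)|\le|x'(t)|$, and from adding the interval $(0,1)$. The first two use $t^{\beta-1}\le1$ for $t\ge1$. The third uses $|x|\le CR$ on bounded time intervals.

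On the real axis $\Psi$ is concave, with $\Psi(-\beta)=0$ and $\Psi(a)>0$. Hence
$$\nu_0:=\Psi(0)=\beta-\sum_{j\ge1}\nu_j(1-\tau_j^{-\beta})>0.$$
Add (16), $\nu_0$ times (17), and $\nu_j$ times (18) for each $j$. The terms in $S$ cancel, leaving
$$Q:=\int_0^\infty t^{\beta-1}\Big(Hx',\ tx'+\nu_0x+\sum_{j\ge1}\nu_j\big(x(t)-x(\tau_jt)\big)\Big)dt\le\sum_{k=1}^{N-1}k^\beta D_k+CR^2.\tag{19}$$

**Step 3: Fourier transform.** The function $\xi(\sigma)=e^{-a\sigma}x(e^\sigma)$ and its derivative are square integrable, because $0<a<1$. Let $\hat\xi$ be its unitary Fourier transform, with values in the complexification of $\mathcal X$.

Under this transform, $t\,d/dt$ becomes multiplication by $s$, and dilation by $\tau$ becomes multiplication by $\tau^s$. For a complex vector $w$, the number $\langle Hw,w\rangle$ has real part $|w|^2$ and imaginary part of modulus at most $\kappa|w|^2$. Plancherel's theorem gives
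$$E=\int|s\hat\xi|^2d\omega,\qquad Q\ge\int W(\omega)\,|s\hat\xi|^2d\omega,\qquad W=\operatorname{Re}\frac\Psi s-\kappa\Big|\operatorname{Im}\frac\Psi s\Big| .$$
The function $W$ is continuous and positive, and it tends to $1>L/2$ at infinity. We can therefore choose $\Omega,\varepsilon>0$ such that
$$W(\omega)-\frac L2\Big|\frac s{s+\Omega}\Big|^2\ge\varepsilon\quad\text{for all }\omega.\tag{20}$$

**Step 4: the forward step.** Let $v(t)$ interpolate the $v_k$ linearly on $[1,N]$. For $t\in(k,k+1)$ and any vector $w$, convexity and smoothness of $f$ give
$$D_k\le(v',x')-\frac{|v'|^2}{2L}\le(v',w)+\frac L2|x'-w|^2 .$$
Define $\eta$ by $\hat\eta=\frac{\Omega}{s+\Omega}s\hat\xi$, and take $w(t)=t^{a-1}\eta(\log t)$. Then $\|\eta\|_2+\|\eta'\|_2\le C\sqrt E$, so also $\sup|\eta|\le C\sqrt E$.

At $t=e^\sigma$ we have $t^\beta w(t)=e^{-a\sigma}\eta(\sigma)$. On $\sigma\ge0$, this function has supremum and total variation at most $C\sqrt E$. Integration by parts and (15) give $\int_1^Nt^\beta(v',w)\,dt\le CR\sqrt E$. Since $D_k\ge0$, it follows that
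$$\sum_{k=1}^{N-1}k^\beta D_k\le CR\sqrt E+\frac L2\int\Big|\frac s{s+\Omega}\Big|^2|s\hat\xi|^2d\omega .$$
Together with (19) and (20), this gives $\varepsilon E\le CR\sqrt E+CR^2$. Hence $E\le CR^2$ for every $N$, and
$$\sum_{k\ge1}k^\beta|d_k|^2\le CR^2.$$

**Step 5: the rates.** The residual bound follows at once. Cauchy-Schwarz gives $|x_k|\le CRk^{(1-\beta)/2}$. Finally, some $i\in[k,2k)$ has $|d_i|^2\le CR^2k^{-1-\beta}$. By (12) and (13),
$$F(x_{2k})\le F(x_{i+1})\le|Hd_i|\,|x_{i+1}|+D_i\le CR^2k^{-\beta}.$$
Monotonicity and (14) cover the odd indices. ∎

### D. Proof of Proposition 2

**Reduction.** After normalization, the skew part of $H_0$ has an invariant plane on which it acts as multiplication by $-\mathrm i\kappa$. The copies of this plane form a separable complex Hilbert space on which $H^{-1}=cB$. Its orthogonal complement is also invariant.

We work in this complex space and take all functions constant along the complement. We construct the example for $H^{-1}=B$; dividing its objective by $c$ then gives the required example.

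Take the objects of Lemma 2 for $j\ge0$, and put $\Lambda=\lambda^2/m$ and $\Delta_j=p_{j+1}-p_j$. Then $X_{j+1}-X_j=-\Lambda^jBp_j$. The function $A_{j+1}-A_j$ is negative at $X_j$, zero at $X_{j+1}$ and positive at $X_{j+2}$. Therefore
$$(\Delta_j,-Bp_j)>0,\qquad(\Delta_j,-Bp_{j+1})>0.\tag{21}$$

**The function.** Let $N$ be large. We call two points *close* if their distance is bounded by a constant independent of $N$ and $j$. In each setting we will choose points $Y_j$ close to $NX_j$ and define
$$\ell_j(x)=\sum_{i\ge j}(p_i,Y_i-Y_{i+1})+(p_j,x-Y_j),\qquad g=\max\Big\{0,\ \sup_{j\ge0}\ell_j\Big\}.$$
The function $g$ is convex and Lipschitz, and
$$\ell_{j+1}(x)-\ell_j(x)=(\Delta_j,x-Y_{j+1}).\tag{22}$$
Whenever $x$ is close to $NX$, we have $\ell_l(x)=NA_l(X)+O(\rho^l)$ uniformly in $N$, $l$ and $X$. Since $\rho<m$, Lemma 2 gives the following for large $N$.

* **(P1)** $\ell_j(0)\le0$ for all $j$. Thus $0$ minimizes $g$ and $g(0)=0$.
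* **(P2)** If $x$ is close to the segment $N[X_j,X_{j+1}]$, then $\ell_j(x)\ge N\Gamma_{j+1}/2$, and $\ell_j(x)\ge\ell_l(x)$ whenever $|l-j|\ge2$.
* **(P3)** If $j\ge1$ and $x$ is close to $NX_{j+1}$, then also $\ell_j(x)\ge\ell_{j-1}(x)$.

**Setting (a).** Divide the iterations into consecutive stages, so that the sum of $1+\theta_k$ over stage $j$ lies in $[N\Lambda^j,N\Lambda^j+2]$. Put $x_0=NX_0$. In stage $j$, set
$$q_k=p_j,\qquad y_k=x_k-Bq_k,\qquad x_{k+1}=x_k-(1+\theta_k)Bq_k.$$
Let $Y_j$ be the first iterate of stage $j$. Then $|Y_j-NX_j|\le2/(1-\rho)$.

Since $\theta_k\ge0$, the point $y_k$ lies on $[Y_j,Y_{j+1}]$. By (21), (22) and (P2), we have $g=\ell_j$ on this segment. Hence $q_k\in\partial g(y_k)$, and the sequence is the run of Algorithm 1.

**Setting (b).** Put $L'=cL$ and $\alpha_0=0$, and define
$$\alpha_{i+1}=\alpha_i+L'\,\frac{\big(\Delta_0,-B(p_0+\alpha_i\Delta_0)\big)}{|\Delta_0|^2}.$$
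By (21), the increments are bounded below by a positive number while $\alpha_i\in[0,1]$. So there is a first index $i_0$ with $\alpha_{i_0}\ge1$.

Let stage $j$ of the sequence $(q_k)$ consist of $\lceil N\Lambda^j\rceil$ copies of $p_j$, followed by the transitional vectors $p_j+\alpha_i\Delta_j$ for $1\le i<i_0$. Set
$$x_0=NX_0,\qquad x_{k+1}=x_k-Bq_k,\qquad w_k=x_k-q_k/L'.$$
Let $Y_0=w_0$, and let $Y_{j+1}$ be the point $w_k$ at the last copy of $p_j$. Because $\sum_j\rho^j<\infty$, all points $x_k,w_k$ of stage $j$ are close to $N[X_j,X_{j+1}]$. Those from the last copy onward are close to $NX_{j+1}$.

Now follow $\ell_{j+1}-\ell_j$ along the points $w_k$, using
$$w_{k+1}-w_k=-Bq_k-(q_{k+1}-q_k)/L'.$$
By (21), it increases during the copies of $p_j$, and by (22) it is zero at the last of them. The recursion for $\alpha_i$ keeps it zero at the transitional points. It is nonnegative at the first copy of $p_{j+1}$, because $\alpha_{i_0}\ge1$, and it increases through the remaining copies.

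With (P2) and (P3), this shows that $q_k\in\partial g(w_k)$ for every $k$. Take as the whole objective the Moreau envelope
$$f(x)=\min_w\Big\{g(w)+\tfrac{L'}2|x-w|^2\Big\}.$$
It is convex, has $L'$-Lipschitz gradient, and attains its minimum $0$ at the origin. Also $\nabla f(x_k)=q_k$ and $f(x_k)\ge g(w_k)$. So the sequence is again the run of Algorithm 1.

**Rates.** In both settings, an index $k$ in stage $j$ satisfies $k+1\asymp\Lambda^j$, with constants that may now depend on the fixed $N$. We have three lower bounds:

* (P2) gives $F(x_k)\gtrsim m^j$.
* By (21), the segment $[p_0,p_1]$ avoids $0$. Hence $|x_i-y_i|=|q_i|\gtrsim\rho^j$ for all $i\le k$.
* (P1) and (P2) give $\rho^j|x_k|\ge\ell_j(x_k)-\ell_j(0)\gtrsim m^j$. Hence $|x_k|\gtrsim\lambda^j$.

Write $m=\Lambda^{-\gamma'}$, so that $\gamma'<\gamma$. Then $\rho^2=\Lambda^{-1-\gamma'}$ and $\lambda^2=\Lambda^{1-\gamma'}$, and the run is $\gamma$-slow.

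The first $k$ iterations use $O(\log k)$ of the vectors $p_j$. Restricting the objective to the complex span of these vectors and $x_0$ preserves those iterations and the minimizer $0$. ∎

### E. Proof of Proposition 3

Put $\kappa'=2\kappa/\sqrt\pi$ and
$$r(x)=\frac2{\sqrt\pi}\int_0^\infty e^{-y^2}(\cos2xy+\kappa\sin2xy)\,dy.$$
We have $r(0)=1$, and integration by parts gives $r'=\kappa'-2xr$. Thus $r>0$ on $[0,\infty)$, and $r''=-2r<0$ at any zero of $r'$ there. So $r'\ge0$ and $r\ge1$ on an initial interval, and $r'<0$ afterwards.

The parameters satisfy $\psi=\beta\kappa'/4$ and $ab=2\psi^2$. Let $Z=a^2+2\psi^2$, which is the mean of $|s|^2$ under the half-Gaussian law. Then
$$U(\sigma):=-Z\operatorname{Re}\int\frac{Be^{s\sigma}}s\,d\mu=c\,e^{a\sigma}\big(\psi r'(\psi\sigma)-a\,r(\psi\sigma)\big).$$
In particular $\beta U(0)=c(4\psi^2-a\beta)=cZ$, so (5) holds with equality. Condition (6) then reads $e^{\beta\sigma}U(\sigma)\le U(0)$ for $\sigma\ge0$.

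With $x=\psi\sigma$, the derivative of the left side is
$$c\psi^2e^{b\sigma}\Big(r''+\frac4{\kappa'}r'-2r\Big)=c\psi^2e^{b\sigma}\Big(4-4r-2xr'-\frac{8xr}{\kappa'}\Big).$$
This is nonpositive on the initial interval. Beyond that interval, $U<0<U(0)$. ∎

### F. Proof of Proposition 4

Write $\omega=-\omega_0x$ and $\chi(x)=\varphi+\arctan(\omega_0x/a)$, which is the argument of $B\bar s$. Since $a<\omega_0<b$, we have
$$\omega_0T=\pi+\chi(1)\in(5\pi/4,2\pi),\qquad e^{-bT}<0.02,\qquad |x|\le|s|/\omega_0\le\sqrt{1+x^2}.$$
Also $\kappa\beta=2\omega_0/\sqrt{0.98}$. Put $\zeta(x)=\chi(x)-\chi(1)-\omega_0T(x-1)$. By (4),
$$\frac{\operatorname{Re}[B\bar s\,\Psi(s)]}{c\,\omega_0^2}\ge(x-1)^2-0.021|x|+0.03\,\frac{|s|}{\omega_0}\big(\cos\zeta(x)-0.02\big).\tag{23}$$

Suppose $|x-1|\le1/3$. On this interval $0<\chi'\le1/(2x)$, so $|\zeta|\le2\pi|x-1|$ and $\cos\zeta\ge1-20(x-1)^2$. Since $|s|/\omega_0\le5/3$, the right side of (23) is at least $(0.0294-0.021)x>0$.

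Suppose $|x-1|\ge1/3$. Then $\sqrt{1+x^2}\le\sqrt2+|x-1|\le16(x-1)^2$. The right side of (23) is therefore at least $(1-0.052\cdot16)(x-1)^2>0$. ∎

### G. Proofs of Theorems 1 and 2

By Propositions 1 and 2, no exponent with a multiplier exceeds an exponent with a witness. Propositions 3 and 4 therefore give (8), and in particular $0<\beta(\varphi)<1$. By Lemma 1, every $\beta\in(\beta(\varphi),1)$ has a witness. Theorem 1 now follows from Propositions 1 and 2.

The left inequality in (9) follows from (8), because $1/\pi>0.318$.

For the right inequality, take any sequence $\varphi\to0$, with witnesses $\mu$ for exponents $\beta\le\beta(\varphi)+\kappa^3$. Let $Y=-\omega/\kappa$, where $\omega$ has law proportional to $|s|^{-2}\mu$. Condition (5) reads
$$\kappa^2\,\mathbb EY-a\ge\big(a^2+\kappa^2\,\mathbb EY^2\big)/\beta .$$
Hence
$$0<a/\kappa^2\le\mathbb E|Y|-\mathbb EY^2.\tag{24}$$
In particular $\mathbb EY^2\le1$ and $a\le\kappa^2/4$.

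The left side of (6) is nonnegative. At $\tau=e^{t/\kappa}$ this says
$$-\tau^a\operatorname{Re}\,\mathbb E\big[(1+\mathrm i\kappa)(a+\mathrm i\kappa Y)e^{-\mathrm itY}\big]\le\kappa^2\,\mathbb EY-a .$$
Thus $\mathbb E[Y\sin tY]\ge-O(\kappa)$ for every $t\ge0$.

Pass to a subsequence along which $a/\kappa^2$ converges and $Y$ converges in law. From now on $Y$ denotes the limit, and $V=\mathbb EY^2$. Uniform integrability and Fatou's lemma show that $\lim a/\kappa^2\le\mathbb E|Y|-V$, and that
$$q(t):=\mathbb E[Y\sin tY]\ge0\qquad(t\ge0).$$
We may assume $V>0$, since otherwise the limit of $a/\kappa^2$ is zero.

The function $\mathbb E\cos tY$ is nonincreasing, and its Cesàro limit is $\mathbb P(Y=0)$. It is therefore nonnegative. This gives $\int_0^\infty q\le1$, and Cauchy-Schwarz gives $q(t)^2\le V\,\mathbb E\sin^2tY\le V/2$. Also $q(t)\le Vt$.

Under these constraints, $\int_0^\infty q(t)\,dt/t$ is largest when $q=\min\{Vt,\sqrt{V/2}\}$ up to $t=\frac52(2V)^{-1/2}$ and $q=0$ afterwards. Therefore
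$$\mathbb E|Y|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos tY}{t^2}\,dt=\frac2\pi\int_0^\infty\frac{q(t)}t\,dt\le\frac{\sqrt{2V}}\pi\Big(1+\log\frac52\Big).$$
Maximizing $\mathbb E|Y|-V$ over $V$, and using $1-\beta=2a$, we obtain
$$\limsup_{\varphi\to0}\frac{1-\beta(\varphi)}{\varphi^2}\le\frac{(1+\log\frac52)^2}{\pi^2}<0.373 .\qquad∎$$
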